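# Learning the parameters of a hierarchical interaction network: optimal rates and posterior normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The canonical hierarchical vertex components model describes an e-mail network by a hierarchical Pitman–Yor process, with a global discount and a local discount for each sender. We determine how well one network reveals these parameters when the model is correct and each interaction has one sender. For any number of senders and any sample sizes, with parameters in a compact set, the optimal error for the global discount is $H^{-1/2}$, where $H$ is the number of receivers who hear from at least two senders. For a local discount, $H$ is replaced by the number of receivers that its sender shares with others. Both statements assume that these counts diverge. For a fixed number of senders, at least two, with growing and arbitrarily unbalanced samples, we prove a joint Bernstein–von Mises theorem for all discounts. For many senders, each with a vanishing share of the latent vertices, the global discount can be estimated as accurately as if those vertices were observed. The posterior does equally well if the local parameters are drawn from their prior. The posterior results use continuous, compactly supported priors.

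## 1. Introduction

Many networks are records of interactions, such as e-mails with a sender and a list of receivers. Dempsey, Oselio and Hero (2019) [1] describe them with the *hierarchical vertex components model* (HVCM). In its canonical form, each sender has a distribution over receivers, and a latent global distribution ties these together. This is the hierarchical Pitman–Yor process [2], with global parameters $(\alpha,\theta)$ and local parameters $(\alpha_s,\theta_s)$.

In language modeling such parameters are tuned and set aside. In [1] they are the object of the analysis, and their posterior is reported and interpreted. Does one network determine them? At what rate? Can the credible intervals be trusted?

There are two obstacles. The likelihood is a sum over unobserved auxiliary vertices. The two levels are also confounded: if $\theta_s=\alpha_s\theta$, the receivers of sender $s$ follow a one-level model with discount $\alpha\alpha_s$ [3, Chapter 5]. We show that receivers shared between senders are what separates the levels.

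| Parameter | Effective sample size |
|---|---|
| $\alpha$ | receivers with at least two senders |
| $\alpha_s$ | receivers that $s$ shares with other senders |
| $\alpha\alpha_s$ | receivers of $s$ |
| $\theta$, $\theta_s$ | bounded |

This agrees with the observation in [1] that the prior matters little for $\alpha_s$ and more for $\theta_s$.

### 1.1. Relevant prior work on discount parameters

For one level, which includes the Hollywood model of Crane and Dempsey (2018) [4], the theory is well developed. Franssen and van der Vaart (2022) [5] prove a Bernstein–von Mises theorem for the discount; see also Balocchi, Favaro and Naulet [6]. Koriyama, Matsuda and Komaki (2022) [7] prove mixed normality of its maximum likelihood estimator. These are the closest results to ours. Recent developments include [8, 9].

For two levels, the literature treats distribution theory [10], limit theorems for cluster counts [11, 12, 13], and computation [14]. We know of no earlier rates, lower bounds or posterior limit theorems for the discounts of the two-level model.

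Several tools are borrowed. The Laplace exponent (C.1) appears in Catalano and Del Sole [14, Example 2.8], and the gamma latent variables follow James, Lijoi and Prünster [15]. We compute scores under loss of information as in Le Cam and Yang [16]. Comparing a posterior with a normal law through a functional inequality is an idea used in [17].

### 1.2. Outline and main contributions

1. Theorem 3.1 proves the table above, with explicit estimators and matching lower bounds. It allows any design and parameters in a compact set.
2. Theorem 4.1 proves joint posterior normality and correct coverage for a fixed number of senders with growing samples. Their relative sizes are unrestricted.
3. Theorem 4.2 shows that, with many individually negligible senders, hiding the auxiliary vertices costs no information about $\alpha$ to first order.

All proofs are in the supplementary materials that follow Section 5.

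## 2. Sequential description of the model

In the single-sender model of [1], the senders and the sizes of the e-mails are generated separately from the receivers, so we condition on them. A *design* consists of $d\ge2$ senders, where sender $s$ has $n_s\ge1$ receiver *slots*.

The Ewens–Pitman partition $\mathrm{EP}(a,b)$ is built sequentially. Given $j$ items in $k$ blocks, the next item opens a block with probability $(b+ka)/(b+j)$ and joins a given block of size $i$ with probability $(i-a)/(b+j)$. Its limiting frequencies have the Poisson–Dirichlet law $\mathrm{PD}(a,b)$.

**Definition 2.1 (Canonical HVCM).** Independently for each $s$, partition the slots of $s$ by $\mathrm{EP}(\alpha_s,\theta_s)$. The $m_s$ blocks are *auxiliary vertices*. Label all $m=\sum_sm_s$ of them by independent draws from $\pi\sim\mathrm{PD}(\alpha,\theta)$. The labels are the receivers. The network $\mathbf Y$ records only which slots have the same receiver.

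Write $\Psi$ for the parameter vector and $\gamma_s=\alpha\alpha_s$. Throughout, $\Theta$ is a compact rectangle in $(0,1)\times(0,\infty)$.

**Definition 2.2 (Shared receivers).** Let $K$ be the number of receivers and $K_s$ the number reached by $s$. Let $H$ be the number reached by at least two senders, and $H_s$ the number of these reached by $s$. The corresponding deterministic scales are
$$M(A)=\sum_{s\in A}n_s^{\alpha_s},\qquad \kappa=\min_sM(\{s\}^c)^\alpha,\qquad\kappa_s=n_s^{\gamma_s}.$$

Limits are taken along a sequence of designs, whose index $n$ is suppressed. We write $X\asymp_Px$ if $X/x$ and $x/X$ are bounded in probability.

## 3. Statistical properties

Read the slots of senders $1,2,\dots$ and list the first $k$ distinct receivers. Make a second list from senders $d,d-1,\dots$. Call $k$ *admissible* if both lists can be completed without the readings touching a common sender. If the union of the lists has size $U_k$, put
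$$\check\alpha_k=\log_2(U_k/k).$$
This resembles a capture–recapture estimator.

If $K_s>k$, stop sender $s$ just before its $(k+1)$st receiver appears. Let $\check\gamma_{s,k}$ be the proportion of its first $k$ receivers that it has used exactly once. This is a stopped version of the usual singleton estimator [9].

Define $\check\alpha$ and $\check\gamma_s$ by taking $k$ to be the largest permitted power of two.

**Theorem 3.1 (Optimal rates in every design).** Take any sequence of designs and parameters with $(\alpha,\theta)$ and all $(\alpha_s,\theta_s)$ in $\Theta$, and with $\kappa\to\infty$. For the statements in (a) and (b) about a sender $s$, assume also that $\kappa_s\to\infty$.

(a) We have $H\asymp_P\kappa$, $K_s\asymp_P\kappa_s$ and $H_s\asymp_P\kappa\wedge\kappa_s$. Moreover,
$$\check\alpha-\alpha=O_P(H^{-1/2}),\qquad\check\gamma_s-\gamma_s=O_P(K_s^{-1/2}),\qquad\check\gamma_s/\check\alpha-\alpha_s=O_P(H_s^{-1/2}).$$

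(b) These rates are optimal. For each $\delta>0$ there is $\epsilon>0$ such that, eventually, some alternative parameter changes $\alpha$ by $\epsilon\kappa^{-1/2}$ and changes the law of $\mathbf Y$ by at most $\delta$ in total variation. The same holds for $\gamma_s$ with $\kappa_s$, and for $\alpha_s$ with $\kappa\wedge\kappa_s$.

(c) Changing $\theta$ and a bounded number of the $\theta_s$ within $\Theta$ gives mutually contiguous laws. None of these parameters has a consistent estimator.

**Example 3.2 (Two senders).** Let $n_1=n_2=n$ and $\alpha_1>\alpha_2$. With the auxiliary vertices observed, the errors for $\alpha$ and $\alpha_1$ would have orders $n^{-\alpha\alpha_1/2}$ and $n^{-\alpha_1/2}$ [7]. From the network, both have order $n^{-\alpha\alpha_2/2}$. More e-mails from sender 1 do not improve this rate, even for that sender's own discount.

## 4. Posterior inference

Call a prior *regular* if it has a continuous density, is compactly supported in the open parameter space, and is positive at the true value. True values carry the superscript $\circ$, and $\kappa,\kappa_s$ are evaluated there.

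### 4.1. A fixed number of senders

Let $\eta=(\alpha,\gamma_1,\dots,\gamma_d)$ and $\xi=(\eta,\ell_1,\dots,\ell_d)$, with $\ell_s\in\mathbb R$. Define a measure $\nu$ on nonzero count vectors $D$ by
$$\sum_D\nu(D)\Big\{1-\prod_s(1-y_s)^{D_s}\Big\}=\Big\{\sum_{s=1}^d\big(e^{\ell_s}y_s^{\gamma_s}\big)^{1/\alpha}\Big\}^{\alpha},\qquad y\in[0,1]^d.\tag{4.1}$$
Give coordinate $\xi_i$ the scale $\kappa(i)$, equal to $\kappa$ for $\alpha$ and to $\kappa_s$ for $\gamma_s$ and $\ell_s$. At $\xi^\circ=(\eta^\circ,\log K_1,\dots,\log K_d)$, put
$$J_{ij}=\frac1{\sqrt{\kappa(i)\kappa(j)}}\sum_D\frac{\partial_i\nu(D)\,\partial_j\nu(D)}{\nu(D)}.$$
Let $\Sigma$ be the $\eta$-block of $J^{-1}$. Let $h_i=\sqrt{\kappa(i)}(\eta_i-\eta_i^\circ)$, and let $\hat h$ be the vector of posterior medians of $h$.

**Theorem 4.1 (Joint Bernstein–von Mises theorem).** Fix $d\ge2$, $\Psi^\circ$ and a regular prior on $\Psi$. Let $\min_sn_s\to\infty$. The following hold under $\Psi^\circ$.

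(a) $\Sigma$ and $\Sigma^{-1}$ are bounded in probability, and
$$\big\|\Pi(h\in\cdot\mid\mathbf Y)-\mathcal N(\hat h,\Sigma)\big\|_{TV}\to0\quad\text{in probability}.$$

(b) $\Sigma^{-1/2}\hat h$ is asymptotically standard normal and independent of $\Sigma$.

(c) If $P_h$ is the law with a fixed local parameter $h$ and the true concentration parameters, then
$$\log\frac{dP_h}{dP_0}=h^\top\Sigma^{-1}\hat h-\tfrac12h^\top\Sigma^{-1}h+o_P(1).$$

By (a), (b) and the delta method, equal-tailed credible intervals for $\alpha$, $\gamma_s$ and $\alpha_s$ have asymptotically correct coverage. Parts (b) and (c) say that the model is locally asymptotically mixed normal, with the posterior median as an efficient estimator [18].

### 4.2. Many senders

The Sibuya law is $p_a(j)=a\prod_{i=1}^{j-1}(i-a)/j!$ for $j\ge1$. Its score and information are
$$\psi_a(j)=\frac1a-\sum_{i=1}^{j-1}\frac1{i-a},\qquad I(a)=\sum_jp_a(j)\psi_a(j)^2.$$
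If the auxiliary vertices were observed, the maximum likelihood estimator of $\alpha$ would have asymptotic variance $1/\{KI(\alpha)\}$ [7].

Assign the senders independently and uniformly to $L$ groups. Let $B_r$ be the number of groups that reach receiver $r$. Let $K_{(l)}$ be the number of receivers reached by group $l$, and define probabilities $\check q_l\propto K_{(l)}^{1/\check\alpha}$. Under $E_{a,q}$, let $V\sim p_a$ and let $B$ be the number of distinct values in $V$ independent draws from $q$. Put
$$\hat\alpha_L=\check\alpha+\frac1{I(\check\alpha)}\Big\{\frac1K\sum_r\psi_{\check\alpha}(B_r)-E_{\check\alpha,\check q}\,\psi_{\check\alpha}(B)\Big\}.$$

**Theorem 4.2 (No loss of information).** Fix $(\alpha^\circ,\theta^\circ)$. Let the local partitions be independent of $\pi$, with any joint law $G_n$ that does not involve $(\alpha,\theta)$. Assume that $\max_sm_s/m\to0$ in probability and that $m\asymp_P\bar m$ for constants $\bar m\to\infty$.

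(a) The estimator $\hat\alpha_L$, which does not use $G_n$, satisfies
$$\lim_{L\to\infty}\limsup_n\sup_x\Big|P\Big(\sqrt{KI(\alpha^\circ)}\,(\hat\alpha_L-\alpha^\circ)\le x\Big)-\Phi(x)\Big|=0.$$

(b) Compute the posterior using $G_n$ and a regular prior on $(\alpha,\theta)$, and let $\hat\alpha$ be the posterior median. The posterior of $\alpha$ is within $o_P(1)$ of $\mathcal N(\hat\alpha,1/\{KI(\alpha^\circ)\})$ in total variation, and $\sqrt{KI(\alpha^\circ)}(\hat\alpha-\alpha^\circ)$ is asymptotically standard normal.

**Remark 4.3 (The assumptions).** Part (a) allows unknown fixed local parameters. Part (b) applies when they are drawn from the prior used in the analysis.

By truncation and Chebyshev's inequality, both assumptions on $m$ hold if the $m_s$ are independent and $\max_sm_s=o_P(d)$. One such case is $\max_sn_s=o(d)$. Another is the sender process of [1] with discount $\tilde\alpha$, bounded e-mail sizes, and local parameters in $\Theta$ with $\alpha_s\le\bar\alpha<\tilde\alpha$. After $n$ e-mails it has $d\asymp_Pn^{\tilde\alpha}$, while the moment bounds $Em_s^p\le C_pn_s^{p\bar\alpha}$ give $\max_sm_s=O_P(n^{\bar\alpha})$.

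## 5. Concluding remarks

The counts $H$ and $H_s$ can be read from the data before any model is fitted, and they indicate which discounts are worth interpreting.

Some cases remain open. If the number of senders grows while a few keep a nonvanishing share of the auxiliary vertices, we prove the optimal rate but no limit law. We also do not treat interactions with several senders, misspecified models, or the untruncated priors used in [1].

---

# Supplementary materials

Constants $C$ may depend on $\Theta$, which we enlarge slightly when parameters are perturbed.

## A. A stable construction

Let $S_a$ be positive stable, with $Ee^{-\lambda S_a}=e^{-\lambda^a}$. Its density is bounded and vanishes at zero faster than any power, locally uniformly in $a\in(0,1)$ [19].

Let $(w_r)$ be a Poisson process with intensity $\rho_\alpha(dw)=\alpha w^{-1-\alpha}dw/\Gamma(1-\alpha)$. With independent copies $S_{sr}$ of $S_{\alpha_s}$, put
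$$X_{0r}=w_r,\qquad X_{sr}=w_r^{1/\alpha_s}S_{sr},\qquad T_s=\sum_rX_{sr}.$$
Set $\alpha_0=1$ and $\gamma_0=\alpha$. The $X_{sr}$ are increments of a stable subordinator over intervals of lengths $w_r$. Hence $(X_{sr})_r$ has intensity $\rho_{\gamma_s}$, and $T_0$ and the $T_sT_0^{-1/\alpha_s}$ are independent stable variables.

Weighting an $a$-stable subordinator by its total to the power $-b$ gives its normalized jumps the law $\mathrm{PD}(a,b)$ [20, Proposition 14]. We therefore weight by the density
$$Z=c_\Psi T_0^{-\theta}\prod_{s=1}^d\big(T_sT_0^{-1/\alpha_s}\big)^{-\theta_s}=c_\Psi\prod_{s=0}^dT_s^{-\lambda_s},\tag{A.1}$$
where $\lambda_s=\theta_s$ for $s\ge1$ and $\lambda_0=\theta-\sum_s\theta_s/\alpha_s$. The HVCM results from taking $\pi_r=w_r/T_0$ and filling the slots of $s$ independently from $(X_{sr}/T_s)_r$. Each factor in the first form of (A.1) has bounded moments of every order.

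The number $k_j$ of blocks among $j$ items of $\mathrm{EP}(a,b)$ satisfies, uniformly on $\Theta$,
$$Ek_j\le Cj^a,\qquad k_j\asymp_Pj^a.\tag{A.2}$$
The first bound follows from the formula for the mean [3, Chapter 3]. For the second, take $b=0$ and let label $r$ arrive at rate $w_r$. The number of labels seen by time $u$ is Poisson with mean $u^a$, and item $j$ arrives at time $\mathrm{Gamma}(j)/T_0$. Weighting gives the general case.

## B. Proof of Theorem 3.1(a) and (c)

**Lemma B.1.** For every $p\ge1$ and $x>0$, uniformly in $k$ and the design,
$$P\big(k\text{ admissible},\ \sqrt k\,|\check\alpha_k-\alpha|>x\big)\le C_px^{-p},\qquad P\big(K_s>k,\ \sqrt k\,|\check\gamma_{s,k}-\gamma_s|>x\big)\le C_px^{-p}.$$
The first bound holds conditionally on arbitrary local partitions.

*Proof.* By Cauchy–Schwarz and (A.1), we may take $\theta=0$, and also $\theta_s=0$ for the second bound.

Condition on the local partitions and draw labels as the readings need them. When $k$ is admissible, the lists are the first $k$ distinct values in two conditionally independent samples from $\pi$. Run both samples in continuous time, with $r$ arriving at rate $w_r$. Let $F,F'$ be the sets seen by time $k^{1/\alpha}$. Then $|F|$, $|F'|$ and $|F\cup F'|$ are Poisson with means $k$, $k$ and $2^\alpha k$. Each list contains or is contained in its set, so
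$$\big|U_k-|F\cup F'|\big|\le\big||F|-k\big|+\big||F'|-k\big|.$$
Thus $(U_k-2^\alpha k)/\sqrt k$ has bounded moments. Since $U_k/k\in[1,2]$, the first bound follows.

The receivers of $s$ follow $\mathrm{EP}(\gamma,0)$ with $\gamma=\gamma_s$. Put the first $k$ blocks in random order. The probability that they have sizes $j_1,\dots,j_k$, with sum $j$, when the next block opens is
$$\frac{j!}{k!\prod_ij_i!}\cdot\frac{\gamma^{k-1}(k-1)!}{(j-1)!}\prod_i\frac{\Gamma(j_i-\gamma)}{\Gamma(1-\gamma)}\cdot\frac{k\gamma}j=\prod_ip_\gamma(j_i);$$
compare [21]. So $k\check\gamma_{s,k}$ is binomial with parameters $k$ and $p_\gamma(1)=\gamma$. ∎

*Proof of (a).* Let $m(A)$ and $K(A)$ count the auxiliary vertices and receivers of a set $A$ of senders. By (A.2), $Em(A)\le CM(A)$.

Given $\epsilon$, choose $\delta$ with $P(m_s<\delta n_s^{\alpha_s})\le\epsilon$ for all $s$. Markov's inequality, applied to $\sum_{s\in A}n_s^{\alpha_s}1\{m_s<\delta n_s^{\alpha_s}\}$, gives $P\{m(A)<\delta M(A)/2\}\le2\epsilon$. Hence $m(A)\asymp_PM(A)$, and (A.2) gives $K(A)\asymp_PM(A)^\alpha$.

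Let $s^*$ maximize $n_s^{\alpha_s}$. Cut the ordered senders just before or just after a weighted median. One of these cuts leaves $M$-weight at least $M(\{s^*\}^c)/2$ on both sides. Any $k$ that is at most the receiver count of each side is admissible. Conversely, one reading avoids $s^*$, so an admissible $k$ is at most $K(\{s^*\}^c)$.

The selected $k$ is therefore $\asymp_P\kappa$. With probability close to one it is among a bounded number of powers of two, so Lemma B.1 gives $\check\alpha-\alpha=O_P(\kappa^{-1/2})$. The same argument applies to $\check\gamma_s$, since $K_s\asymp_P\kappa_s$.

Next, $2k-U_k\le H\le K(\{s^*\}^c)$ and $U_k/k=2^\alpha+o_P(1)$, so $H\asymp_P\kappa$. Clearly $H_s\le H\wedge K_s$. For the reverse bound, put $s$ first and take $k=\lceil\epsilon(\kappa\wedge\kappa_s)\rceil$. For small $\epsilon$, with probability close to one, the first reading stays within $s$ and the second avoids it. Then $H_s\ge2k-U_k$. The rate for $\check\gamma_s/\check\alpha$ follows from the other two. ∎

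*Proof of (c).* By (A.1), the log-likelihood ratio of the full constructions is a bounded constant plus a bounded linear combination of $\log T_0$ and boundedly many $\log(T_sT_0^{-1/\alpha_s})$. It is tight under both laws, which gives mutual contiguity. ∎

## C. A Poisson representation and the lower bounds

In this section constants may also depend on $d$, and we allow $d=0,1$. Add a sender $0$ whose $n_0$ slots are filled directly from $\pi$. Take $n_0$ large enough that $n_0+\lambda_0\ge1$ for all parameters in $\Theta$.

Let $D_r=(D_{0r},\dots,D_{dr})$ count the slots of receiver $r$, and let $N=\sum_r\delta_{D_r}$, summed over nonzero vectors. This statistic is sufficient. We write $Nf$ and $\nu f$ for integrals.

Let $Q$ be the unweighted law under which, given $X$, the $D_{sr}$ are independent Poisson variables with means $u_sX_{sr}$. Under $Q$, $N$ is a Poisson process. Its intensity $\nu$ satisfies
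$$\nu e_y=\Big\{\sum_{s=0}^d(u_sy_s)^{\alpha_s}\Big\}^\alpha,\qquad e_y(D)=1-\prod_s(1-y_s)^{D_s}.\tag{C.1}$$
Define the finite measure
$$\bar Q=\Big(\prod_{s=0}^dn_s\Big)\,Q\Big(\,\cdot\,\cap\Big\{\sum_rD_{sr}=n_s\text{ for all }s\Big\}\Big).$$

In the HVCM, introduce $u_s=\Gamma_s/T_s$, with independent $\Gamma_s\sim\mathrm{Gamma}(n_s+\lambda_s)$. Then $\log(u_s/n_s)$ is uniformly tight. Multiply the multinomial probabilities by the gamma densities and by (A.1). The powers of $T_s$ cancel, so $(N,\log u)$ has density
$$b\,\bar Q(N),\qquad b=c_\Psi\prod_{s=0}^d\frac{\Gamma(n_s)\,u_s^{\lambda_s}}{\Gamma(n_s+\lambda_s)}.\tag{C.2}$$
Where the $\log(u_s/n_s)$ are bounded, so are $\log b$ and its derivatives in $(\Psi,\log u)$.

**Lemma C.1.** If all $|\log(u_s/n_s)|\le R$, then $\bar Q$ has mass at most $C_R$, and
$$\int(Nf-\nu f)^2\,d\bar Q\le C_R\,\nu f^2.$$
The function $f$ may also depend on marks attached independently to the points.

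*Proof.* We use the standard device of splitting $N=N'+N''$ into independent halves. The totals of $N''$ are conditionally Poisson with means $u_sT_s''$. Here $T_0''$ is distributed as $2^{-1/\alpha}S_\alpha$, and $T_s''=(T_0'')^{1/\alpha_s}S_{\alpha_s}$ with independent stable variables.

By the stated properties of stable densities, $(T_s'')_s$ has a bounded joint density. Since $\int_0^\infty e^{-ux}(ux)^j\,dx/j!=1/u$, each value of the totals has probability at most $C/\prod_su_s$. So under $\bar Q$, the measure of $N'$ is at most $C_R$ times its Poisson law. The same holds for $N''$. Apply the Poisson variance formula to each half. ∎

Fix a base point $\Psi^\circ$, the scales $\kappa_s=n_s^{\gamma_s^\circ}$, and a constant $\kappa\ge1$. Use the coordinates $\xi$ of Section 4.1 and one further coordinate $z$:
$$\ell_s=\gamma_s\log u_s,\qquad z=\log(u_0/n_0)-(1/\alpha-1/\alpha^\circ)\log\kappa.$$
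With $y_0=0$, formula (C.1) becomes (4.1). Let $\sigma_i=\partial\log\nu/\partial\xi_i$ at fixed $z$. Then
$$\partial_i\log\bar Q(N)=N\sigma_i-\nu\sigma_i.\tag{C.3}$$
Let $\mathcal L_R$ be the region where $|h|$, $|z|$ and all $|\ell_s-\log\kappa_s|$ are at most $R$. The $\log(u_s/n_s)$ are bounded there.

**Lemma C.2.** On $\mathcal L_R$, we have $\nu\sigma_i^2\le C_R\kappa(i)$ when $\xi_i$ is $\gamma_s$ or $\ell_s$. The same holds for $\xi_i=\alpha$ if $n_0^{\alpha^\circ},\kappa_2,\dots,\kappa_d\le R\kappa$. These bounds also hold with $u_0=0$.

The point of the second statement is that $\kappa_1$ is unrestricted.

*Proof.* By (C.1), $\nu=\kappa(i)\bar\nu$, where $\bar\nu$ is the intensity with $u_t$ replaced by $\bar u_t=u_t\kappa(i)^{-1/\gamma_t}$. Work with one point of this rescaled process. Choose a set $A$ of *active* senders and a covariate $X_*$ as follows.

- If $\xi_i$ is $\gamma_s$ or $\ell_s$, take $A=\{s\}$ and $X_*=w$. Only $\bar u_s$ depends on $\xi_i$, and $\log\bar u_s$ and its derivative are bounded.
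- If $\xi_i=\alpha$, take $A=\{0,2,\dots,d\}$ and $X_*=X_1$, whose intensity $\rho_{\gamma_1}$ is fixed. No $\bar u_t$ depends on $\xi_i$.

In both cases $\bar u_t\le C$ for $t\in A$. The joint intensity of $X_*$ and the inactive pairs $(X_t,D_t)$ is free of $\xi_i$. Given $X_*$, those pairs are independent of $D_A$. Therefore
$$\sigma_i=E(\tau\mid D),\qquad\tau=\partial_i\log P(D_A\mid X_*).$$

There is $x_*>0$ such that $P(D_A\ne0\mid X_*)\le1/2$ for $X_*\le x_*$. Indeed, $P(D_A\neq0\mid w)\le Cw$. In the second case, a change of variables also gives
$$E(w\mid X_1)=X_1^{\alpha_1}\,ES_{\alpha_1}^{\gamma_1-\alpha_1}\big/ES_{\alpha_1}^{\gamma_1}.$$

Kanter's representation [22] states that
$$S_a\overset{d}=\frac{\sin aU}{(\sin U)^{1/a}}\Big(\frac{\sin(1-a)U}{E'}\Big)^{(1-a)/a},$$
with $U$ uniform on $(0,\pi)$ and $E'$ an independent standard exponential. Record $w$, the angles $U_t$, the $X_t$ and the counts. In the first case record $\bar u_sX_s$ in place of $X_s$. Call the resulting intensity $\mu$.

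Given $w$ and $U_t$, the variable $\log X_t$ has a Gumbel location–scale law. The conditional law of the counts is free of $\xi_i$. Differentiating the explicit density shows that $\zeta=\partial_i\log\mu$ satisfies
$$E(|\zeta|^p\mid w)\le C_p(1+|\log w|)^p\qquad(p\ge1).$$

The event $F=\{D_A\ne0\}\cup\{X_*>x_*\}$ has conditional probability at most $C(1\wedge w)$ given $w$. By Hölder's inequality, for $\alpha<a<1$,
$$\int_F|\zeta|^pd\mu\le C_p\int(1+|\log w|)^p(1\wedge w)^a\rho_\alpha(dw)\le C_p'.$$
With Scheffé's lemma, this shows that $\zeta\mu1_F$ is continuous in $L^1$ as a function of the parameters. That justifies differentiation under the integrals.

On $F$ we have $\tau=E(\zeta\mid X_*,D_A)$. Off $F$, the conditional probabilities sum to one, so
$$|\tau|=\frac{|\partial_iP(D_A\ne0\mid X_*)|}{P(D_A=0\mid X_*)}\le2E\big(|\zeta|1\{D_A\ne0\}\mid X_*\big).$$
Jensen's inequality now gives
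$$\int|\tau|^pd\mu\le C_p\qquad(p\ge1).\tag{C.4}$$
In particular, $\bar\nu\sigma_i^2\le C$. ∎

**Lemma C.3.** For each $\delta>0$ there is $\epsilon>0$, independent of the design and of $d$, such that each of these moves changes the law of $\mathbf Y$ by at most $\delta$ in total variation:

1. changing $\alpha_s$ by at most $\epsilon\kappa_s^{-1/2}$;
2. changing $\alpha$ by at most $\epsilon M(\{s\}^c)^{-\alpha/2}$, while adjusting $\alpha_s$ to keep $\gamma_s$ fixed;
3. changing one concentration parameter by at most $\epsilon$.

Changing $\alpha$ by at most $\epsilon m^{-\alpha/2}$ likewise changes the law of an $\mathrm{EP}(\alpha,\theta)$ partition of $m$ items by at most $\delta$.

*Proof.* Move 3 follows from $L^1$-continuity of the factors in (A.1).

For moves 1 and 2, condition on the local partitions of all senders other than $s$. Their law does not change. Treat their auxiliary vertices as slots of sender $0$, adding slots if necessary. Then $\mathbf Y$ is a function of the data in the model above with $d=1$. For move 2 take $\kappa=M(\{s\}^c)^\alpha$. By (A.2), $n_0^{\alpha^\circ}\le R\kappa$ except with probability tending to zero as $R\to\infty$.

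Choose $R$ so that $\mathcal L_R$ has probability close to one at both ends of the move. By (C.2), the density of $(N,\ell_1,z)$ is $\gamma_1^{-1}b\,\bar Q(N)$. Along the move, the logarithm of $\gamma_1^{-1}b$ has derivative $O(1+\log\kappa(i))$. By (C.3) and Lemmas C.1 and C.2, the derivative of the density has $L^1$ norm at most $C_R\sqrt{\kappa(i)}$ on $\mathcal L_R$. Integrating along the move gives $C_R\epsilon$.

The last assertion is the same calculation with $n_1=1$ and $\kappa=m^\alpha$. ∎

*Proof of Theorem 3.1(b).* For $\alpha$, use move 2 with $s=s^*$. For $\gamma_s$, use move 1. For $\alpha_s$, use move 1 if $\kappa_s\le\kappa$. Otherwise $s=s^*$, and move 2 changes $\alpha_s$ by order $\epsilon\kappa^{-1/2}$. ∎

## D. Two lemmas on normal posteriors

The first lemma turns an approximately linear score into a normal conditional law.

**Lemma D.1.** Let $\mathbb M$ be a sequence of measures on pairs $(h,\omega)$, with bounded mass, under which $h\in\mathbb R^p$ is tight. Let $\mathbf Y$ be a function of $\omega$. Let $J(\mathbf Y)$ be positive definite, with $J$ and $J^{-1}$ bounded.

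Suppose that for all $R_1,\epsilon>0$ there are statistics $\Delta(\mathbf Y)$ and densities $f$, continuously differentiable in $h$, such that eventually, on $\{|h|\le R_1\}$,
$$\|\mathbb M-f\|_1\le\epsilon,\qquad\int|\nabla_h\log f-\Delta+Jh|\,f\le\epsilon.$$
Then, for some statistic $\hat h(\mathbf Y)$, the total variation distance between the law of $h$ given $\omega$ and $\mathcal N(\hat h,J^{-1})$ tends to zero in $\mathbb M$-measure.

*Proof.* Let $\phi$ be the density of $\mathcal N(J^{-1}\Delta,J^{-1})$ conditioned on the ball. A probability density $e^{-V}$ on a convex set, with $\nabla^2V\ge c\,\mathrm{Id}$, satisfies $E|g-Eg|\le C_cE|\nabla g|$. This follows from the isoperimetric inequality of [23]. Apply it to $g=f/\phi$ for each $\omega$:
$$\int\Big|f-\phi\int f\,dh\Big|\,dh\le C\int|\nabla_h\log f-\Delta+Jh|\,f\,dh.$$

Let $\epsilon\to0$ and $R_1\to\infty$ slowly with $n$. Then the conditional law is within $o(1)$ of $\phi$. If $|\Delta|$ and $R_1$ both diverge, $\phi$ gives vanishing mass to every fixed ball. Since $h$ is tight, $\Delta$ must be tight, and the conditioning on the ball can be dropped. ∎

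The second lemma passes from an average over parameters to a fixed true value. Let $P_{h,\vartheta}$ be the laws of $\mathbf Y$, where $h\in\mathbb R^p$ is the local parameter and $\vartheta$ collects the concentration parameters. Let $\varpi(h,\vartheta)$ be a regular prior density evaluated at the corresponding parameter. It is bounded, and for bounded $h$ it converges uniformly to a continuous function of $\vartheta$ that is positive at $\vartheta^\circ$.

**Lemma D.2.** Assume the following.

(D1) The map $(h,\vartheta)\mapsto P_{h,\vartheta}$ is asymptotically equicontinuous in total variation for bounded $h$.

(D2) There are events $E_R$ such that $P_{h,\vartheta}(E_R)\le C_R(1+|h|)^{-p-1}$ on the support of the prior, and $\lim_R\liminf_nP_{h,\vartheta^\circ}(E_R)=1$ for each $h$.

(D3) A statistic $\Sigma$ and its inverse are bounded on each $E_R$. Its law under $P_{h,\vartheta^\circ}$ is asymptotically the same for all $h$.

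(D4) For each $R$ there is a statistic $\hat h$ with the following property. Under
$$\mathbb M_R=1_{E_R}\,\varpi(h,\vartheta)\,P_{h,\vartheta}(d\mathbf Y)\,dh\,d\vartheta,$$
the total variation distance between the law of $h$ given $(\mathbf Y,\vartheta)$ and $\mathcal N(\hat h,\Sigma)$ tends to zero in measure.

Then conclusions (a)–(c) of Theorem 4.1 hold.

*Proof.* By (D2), $\mathbb M_R$ has bounded mass and $h$ is tight. Its conditional law given $\mathbf Y$ is the posterior. Averaging (D4) over $\vartheta$ shows that the posterior is asymptotically $\mathcal N(\hat h,\Sigma)$. We may therefore take $\hat h$ to be the posterior median, and it is tight under $\mathbb M_R$.

Average over a small neighborhood of a fixed $(h,\vartheta^\circ)$ and use (D1). For every $\delta>0$, eventually
$$P_{h,\vartheta^\circ}(F\cap E_R)\le\delta+C_\delta\,\mathbb M_R(\mathbf Y\in F)\quad\text{for all }F.$$
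This proves (a), and shows that $\hat h$ is tight under each $P_{h,\vartheta^\circ}$.

Let $F=E_R\cap\{|\hat h|\le R_1\}$, and let $\phi_y$ be the $\mathcal N(\hat h,\Sigma)$ density for data $y$. By (D4),
$$\sum_{y\in F}\Big|\frac{P_{h,\vartheta}(y)}{\phi_y(h)}-\frac{P_{h',\vartheta}(y)}{\phi_y(h')}\Big|$$
tends to zero in $L^1$ over bounded $h,h'$ and $\vartheta$ near $\vartheta^\circ$. By (D1) it is asymptotically equicontinuous, so it tends to zero at $(h,0,\vartheta^\circ)$. Letting $R,R_1\to\infty$ proves (c), together with contiguity of $P_{h,\vartheta^\circ}$ to $P_{0,\vartheta^\circ}$.

Take a subsequential limit of $(\hat h,\Sigma)$ under $P_{0,\vartheta^\circ}$. Contiguity, (c) and (D3) give, for bounded continuous $g$,
$$E\big[g(\Sigma)\exp\big(h^\top\Sigma^{-1}\hat h-\tfrac12h^\top\Sigma^{-1}h\big)\big]=Eg(\Sigma).$$
Thus, given $\Sigma$, the vector $\Sigma^{-1}\hat h$ has the moment generating function of $\mathcal N(0,\Sigma^{-1})$. This is (b). ∎

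## E. Proof of Theorem 4.1

It suffices to argue along subsequences. Assume that $\kappa_1\ge\dots\ge\kappa_d$ and that all ratios of scales converge in $[0,\infty]$. Then $\kappa_2\le\kappa\le d\kappa_2$. Use Section C with a fixed $n_0$.

### E.1. Approximating the scores

Fix a coordinate $i$. Call sender $t\ge1$ *large*, *medium* or *small* according as $\kappa_t/\kappa(i)$ has an infinite, a finite positive, or a zero limit. Call sender $0$ small. Let $\mathcal E_i$ be the span of the functions $e_y$ with
$$y_t=v_t\{\kappa(i)/\kappa_t\}^{1/\gamma_t^\circ}\ \text{(large)},\qquad y_t=v_t\le1\ \text{(medium)},\qquad y_t=0\ \text{(small)}.$$
The coefficients and the $v_t\ge0$ do not depend on $n$.

**Lemma E.1.** For each $a\in\mathbb R^d$ and $\epsilon>0$ there is $g\in\mathcal E_i$ such that
$$\limsup_n\ \nu(\sigma_i-g)^2/\kappa(i)<\epsilon^2$$
along every sequence in $\mathcal L_R$ with $\ell_s-\log\kappa_s\to a_s$ for all $s$. The same $g$ works with $u_0=0$.

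*Proof.* Use the notation of Lemma C.2. Let $O$ consist of $X_t$ for large $t$ and $D_t$ for all other $t$. Let $p_n$ be its intensity on $\{O\ne0\}$, with derivative $\dot p_n$. Large senders are inactive, so $D$ arises from $O$ through a kernel free of $\xi_i$. Hence
$$\bar\nu\sigma_i^2\le\int\dot p_n^2/p_n.$$
For $t$ not large, $\bar u_t$ converges, with limit zero if $t$ is small. Let $p,\dot p$ correspond to the limiting values.

*The information converges.* Drop the counts of large senders from $\mu$. Its density and $\zeta$ then converge pointwise. The mass of $\{D_A\ne0\}$ converges by (C.1). Scheffé's lemma and the moment bound for $\zeta$ give $\dot p_n\to\dot p$ in $L^1$ on that set. On $\{D_A=0\}$, the derivative is minus the sum of the derivatives over $D_A\ne0$, so it converges in $L^1$ as well.

Apply Scheffé's lemma also to $(1-e^{-|O|_1})\mu$, whose mass is explicit and converges. This gives $p_n\to p$ almost everywhere along subsequences. By (C.4), $\int|\dot p_n/p_n|^3p_n\le C$. Truncating the factor $\dot p_n/p_n$ in $\int\dot p_n(\dot p_n/p_n)$ now shows that
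$$\int\dot p_n^2/p_n\to\int\dot p^2/p.$$

*Exponentials are dense.* Put
$$\tilde e_v(O)=1-\exp\Big(-\sum_{\rm large}v_te^{a_t/\gamma_t^\circ}X_t\Big)\prod_{\rm medium}(1-v_t)^{D_t}.$$
These functions are bounded and $p$-integrable, and their span is an algebra. Suppose $f\in L^2(p)$ is orthogonal to it. Then the finite signed measure $f\tilde e_vp$ has zero Laplace transform. Taking all $v_t>0$ gives $f=0$. So some combination $\tilde g$ is within $\epsilon/2$ of $\dot p/p$ in $L^2(p)$.

Let $g$ be the same combination of the $e_y$. For large $t$ we have $\bar u_ty_t\to v_te^{a_t/\gamma_t^\circ}$, because $(\gamma_t-\gamma_t^\circ)\log\kappa_t\to0$. Formula (C.1) and the identity $e_ye_{y'}=e_y+e_{y'}-e_{y+y'-yy'}$ then give
$$\bar\nu g^2\to\int\tilde g^2p,\qquad\bar\nu(\sigma_ig)=\partial_i\bar\nu g\to\int\tilde g\,\dot p.$$
Expanding the square proves the lemma. ∎

The means of these functions are locally linear. By (4.1), $\nu e_y/\kappa(i)$ is a smooth function of $\alpha$ and the bounded quantities
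$$\ell_t+\gamma_t\log y_t-\log\kappa(i)\qquad(y_t>0).$$
Move each $\xi_j$ by $O(\kappa(j)^{-1/2})$. The displayed quantities move by $O(\kappa(i)^{-1/2})$, since $(1+\log x)/\sqrt x$ is bounded for $x\ge1$. So does $\alpha$, unless $\kappa(i)/\kappa\to\infty$. In that case only $y_1$ can be positive, and (4.1) does not involve $\alpha$. Thus, for $g\in\mathcal E_i$ and such moves,
$$\nu_\xi g=\nu_{\xi^\circ}g+\sum_j\nu_{\xi^\circ}(g\sigma_j)(\xi_j-\xi_j^\circ)+O(1).\tag{E.1}$$
These means do not involve $u_0$.

### E.2. The information matrix

Suppose that $a^K=(\log(K_s/\kappa_s))_s$ stays bounded. Lemma C.2 bounds $J$. For a lower bound, put $f=\sum_iv_i\sigma_i/\sqrt{\kappa(i)}$. Since $e_y^2\le e_y$,
$$\Big|\sum_i\frac{v_i\,\partial_i\nu e_y}{\sqrt{\kappa(i)}}\Big|=|\nu(fe_y)|\le(v^\top Jv)^{1/2}(\nu e_y)^{1/2}.$$

First take $y$ supported on $s$, with $y_s=1$ and then $y_s=1/2$. This bounds the $\ell_s$ and $\gamma_s$ coordinates of $v$ by $C(v^\top Jv)^{1/2}$. Next take $y_1=(\kappa_2/\kappa_1)^{1/\gamma_1^\circ}$, $y_2=1$ and all other entries zero. Both $\nu e_y$ and $\partial_\alpha\nu e_y$ then have exact order $\kappa$, and the other normalized derivatives are $O(\sqrt\kappa)$. This bounds the remaining coordinate. Hence $J^{-1}$ is bounded.

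By Lemma E.1, $J_{ij}$ is approximated arbitrarily well by $\partial_j\nu g/\sqrt{\kappa(i)\kappa(j)}$ with $g\in\mathcal E_i$. These explicit quantities converge when $a^K$ does. So $J$ then converges too, to a limit determined by that of $a^K$.

### E.3. Verifying Lemma D.2

*Condition (D1).* Use Lemma C.3. To change $\alpha$ with all $\gamma_s$ fixed, apply move 2 to sender 1 and then move 1 to each other sender. This is permitted because $\kappa_s\le\kappa$ for $s\ge2$.

*Condition (D2).* Put $k=\lceil\kappa/R\rceil$ and $k_s=\lceil\kappa_s/R\rceil$. Let $E_R$ be the event that $k$ is admissible and, for all $s$,
$$k_s<K_s\le R\kappa_s,\qquad\sqrt\kappa\,|\check\alpha_k-\alpha^\circ|\le R,\qquad\sqrt{\kappa_s}\,|\check\gamma_{s,k_s}-\gamma_s^\circ|\le R.$$
Both requirements follow from Section B.

*Condition (D3).* Lemma C.1 with $f=1\{D_s>0\}$ gives, uniformly for bounded $h$,
$$\ell_s-\log K_s=O_P(\kappa_s^{-1/2}).\tag{E.2}$$
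Thus $a^K_s=-\gamma_s\log T_s+o_P(1)$. The limit law of this vector does not depend on $h$, so Section E.2 gives (D3).

*Condition (D4).* Extend $\mathbb M_R$ to include sender $0$ and $u$. Let $h_i^+=\sqrt{\kappa(i)}(\xi_i-\xi_i^\circ)$, and let $\omega$ consist of the extended network, $\vartheta$ and $z$. By (D2) and (E.2), $h^+$ is tight. So is $z$. We apply Lemma D.1 to $(h^+,\omega)$.

Restrict to $|h^+|\le R_1$ and, with arbitrarily small loss, to bounded $z$. In the variables $(h,\ell,\vartheta,z)$ the density is
$$1_{E_R}\cdot\frac{\varpi\,b}{\prod_{s\ge1}\gamma_s}\cdot\bar Q(N),$$
times the parameter-free law of the network given $N$. The middle factor is bounded. It varies by $o(1)$ with $h^+$, because $\eta$ and $\log u$ do. Freeze it at $h^+=0$ to obtain $f$. The $L^1$ error is $o(1)$ by Lemma C.1, and
$$\partial\log f/\partial h_i^+=(N\sigma_i-\nu\sigma_i)/\sqrt{\kappa(i)}.$$

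By Lemma E.1 and compactness, the range of $(\ell_s-\log\kappa_s)_s$ has a finite grid of cubes with the following property. Each cube has functions $g_i\in\mathcal E_i$ such that eventually $\nu(\sigma_i-g_i)^2\le\epsilon^2\kappa(i)$ throughout that cube and its neighbors. Select the cube containing $a^K$, and put
$$\Delta_i=(Ng_i-\nu_{\xi^\circ}g_i)/\sqrt{\kappa(i)}.$$
This is a function of $\mathbf Y$, because $g_i$ ignores sender $0$.

For given $\ell$, at most $3^d$ cubes can be selected when $n$ is large. Lemma C.1 therefore shows that replacing $\sigma_i$ by $g_i$ costs at most $C\epsilon$ in $L^1(f)$. Now use (E.1) and the bound
$$\big|\nu_{\xi^\circ}(g_i\sigma_j)/\sqrt{\kappa(i)\kappa(j)}-J_{ij}\big|\le C\epsilon.$$
The result is
$$\int|\nabla\log f-\Delta+Jh^+|\,f\le C\epsilon+o(1),$$
with $C$ independent of $\epsilon$. Lemma D.1 applies. Taking the $\eta$-marginal and averaging over the added variables gives (D4). ∎

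## F. Proof of Theorem 4.2

Let $V_r$ be the number of auxiliary vertices labeled $r$. We first prove that, for any parameter sequence in $\Theta$ with $\alpha\to\alpha^\circ$ and any $\epsilon>0$,
$$\lim_{L\to\infty}\limsup_nP\Big(\Big|KI(\alpha^\circ)(\hat\alpha_L-\alpha)-\sum_r\psi_\alpha(V_r)\Big|>\epsilon\sqrt K\Big)=0.\tag{F.1}$$

Color each auxiliary vertex by its sender's group, and let $q_l$ be the fraction with color $l$. Given the local partitions, $q_l$ has mean $1/L$ and variance at most $\max_sm_s/m$. Thus $q$ tends to the uniform vector. Condition on the local partitions and the groups. The argument of Section B, with $m_s$ in place of $n_s^{\alpha_s}$, gives $\check\alpha-\alpha=O_P(K^{-1/2})$.

Put the auxiliary vertices in random order. By recoloring $O_P(\sqrt m)$ randomly chosen vertices, we can make the color counts multinomial. The colors are then independent draws from $q$, independent of the labels.

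This changes little. For each set of colors, consider the number of receivers that it reaches. By (A.2), the $j$th draw from $\pi$ is new with probability at most $Cj^{\alpha-1}$. So recoloring changes this number by $O_P(m^{\alpha-1/2})=o_P(\sqrt K)$. By inclusion–exclusion, the same holds for the number of receivers with any given color set.

After recoloring, the color sets are independent marks given $(V_r)$. Apply (C.2) and Lemma C.1 with $d=0$ and $n_0=m$, so that $\nu=u_0^\alpha p_\alpha$. For any function $f$ of a count and its mark with $E_{\alpha,q}f=0$,
$$Nf=O_P\big(\sqrt{K\,E_{\alpha,q}f^2}\big),\tag{F.2}$$
uniformly in $f$ and $L$. In particular, the empirical law of the color sets has error $O_P(K^{-1/2})$. Color $l$ is present with probability $q_l^\alpha$, so $\check q-q=O_P(K^{-1/2})$.

The law of $B$ is smooth in $(\alpha,q)$ and symmetric in $q$. Its derivative along the simplex therefore vanishes at the uniform vector. By Taylor expansion, the expression in braces defining $\hat\alpha_L$ equals
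$$\frac1K\sum_r\{\psi_\alpha(B_r)-E_{\alpha,q}\psi_\alpha(B)\}-(\check\alpha-\alpha)E_{\alpha,q}\{\psi_\alpha(B)\psi_\alpha(V)\}+o_P(K^{-1/2}).$$
As $L\to\infty$, $P(B\ne V)\to0$. Since $B\le V$, also $|\psi_\alpha(B)|\le C(1+\log V)$. Hence $\psi_\alpha(B)-\psi_\alpha(V)\to0$ in $L^2$. Applying (F.2) to the centered difference proves (F.1).

*Part (a).* Let $l(\alpha)$ be the log-likelihood of the partition of the auxiliary vertices, with $\theta$ fixed. The Ewens–Pitman formula and (F.2) give
$$l'(\alpha)=\sum_r\psi_\alpha(V_r)+O(1+\log K),\qquad-l''(\alpha)=KI(\alpha)\{1+o_P(1)\},$$
and $|l''|,|l'''|\le CK$. By [7, Section 3], the maximizer $\alpha^\dagger$ of $l$ satisfies $\sqrt{KI(\alpha^\circ)}(\alpha^\dagger-\alpha^\circ)\Rightarrow\mathcal N(0,1)$ as $m\to\infty$. A Taylor expansion gives the same limit for $l'(\alpha^\circ)/\sqrt{KI(\alpha^\circ)}$. Now apply (F.1).

*Part (b).* Apply Lemma D.2 with
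$$\kappa=\bar m^{\alpha^\circ},\qquad h=\sqrt\kappa(\alpha-\alpha^\circ),\qquad J=\Sigma^{-1}=KI(\alpha^\circ)/\kappa.$$
Include the random groupings in $\mathbf Y$, which does not alter the posterior.

Condition (D1) follows from Lemma C.3, conditionally on the local partitions. For (D2), keep the conditions on $k$ and $\check\alpha_k$ from Section E.3 and require $K/\kappa\in[1/R,R]$. Condition (D3) holds because Lemma C.1 gives $K/m^\alpha=T_0^{-\alpha}+o_P(1)$, while $m^{\alpha-\alpha^\circ}\to1$ in probability for fixed $h$.

For (D4), let $\omega$ consist of $\mathbf Y$, $\theta$ and all latent partitions. Obtain $f$ by restricting to bounded $m/\bar m$ and freezing the prior density at $h=0$. Its score is $l'(\alpha)/\sqrt\kappa$. This is bounded in $L^2$, since $E(l'^2\mid m)=-E(l''\mid m)\le Cm^\alpha$.

By (F.1), for large $L$ the score is close in measure to $\Delta-Jh$, where $\Delta=J\sqrt\kappa(\hat\alpha_L-\alpha^\circ)$. Truncate $\Delta$ at a large constant. The $L^2$ bound then makes the error arbitrarily small in $L^1(f)$ on $|h|\le R_1$. Lemma D.1 gives (D4), and Lemma D.2 completes the proof. ∎

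## References

1. W. Dempsey, B. Oselio and A. Hero. Hierarchical network models for structured exchangeable interaction processes. arXiv:1901.09982, 2019.
2. Y. W. Teh. A hierarchical Bayesian language model based on Pitman–Yor processes. *Proc. COLING/ACL*, 2006.
3. J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.
4. H. Crane and W. Dempsey. Edge exchangeable models for interaction networks. *J. Amer. Statist. Assoc.* 113, 2018.
5. S. Franssen and A. van der Vaart. Empirical and full Bayes estimation of the type of a Pitman–Yor process. arXiv:2208.14255, 2022.
6. C. Balocchi, S. Favaro and Z. Naulet. Bayesian nonparametric inference for "species-sampling" problems. arXiv:2203.06076, 2022.
7. T. Koriyama, T. Matsuda and F. Komaki. Asymptotic analysis of parameter estimation for the Ewens–Pitman partition. arXiv:2207.01949, 2022.
8. F. Ascolani, M. Beraha and S. Favaro. Asymptotic regimes for maximum likelihood estimation in the Ewens–Pitman model: when the strength parameter matters. arXiv:2606.13554, 2026.
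9. B. Bercu and S. Favaro. A Gaussian process limit for the self-normalized Ewens–Pitman process. arXiv:2601.11216, 2026.
10. F. Camerlenghi, A. Lijoi, P. Orbanz and I. Prünster. Distribution theory for hierarchical processes. *Ann. Statist.* 47, 2019.
11. F. Bassetti, R. Casarin and L. Rossini. Hierarchical species sampling models. *Bayesian Anal.* 15, 2020.
12. S. Favaro, S. Feng and J. E. Paguyo. Asymptotic behavior of clusters in hierarchical species sampling models. arXiv:2501.09741, 2025.
13. N. Yao. Moderate deviations for random-indexed cluster counts in hierarchical Pitman–Yor models. arXiv:2610.05328, 2026.
14. M. Catalano and C. Del Sole. Hierarchical random measures without tables. arXiv:2505.02653, 2025.
15. L. James, A. Lijoi and I. Prünster. Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.* 36, 2009.
16. L. Le Cam and G. Yang. On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16, 1988.
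17. M. Kasprzak, R. Giordano and T. Broderick. How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992, 2022.
18. P. Jeganathan. On the asymptotic theory of estimation when the limit of the log-likelihood ratios is mixed normal. *Sankhyā A* 44, 1982.
19. V. Zolotarev. *One-dimensional Stable Distributions*. Amer. Math. Soc., 1986.
20. J. Pitman and M. Yor. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Ann. Probab.* 25, 1997.
21. J. Pitman. Partition structures derived from Brownian motion and stable subordinators. *Bernoulli* 3, 1997.
22. M. Kanter. Stable densities under change of scale and total variation inequalities. *Ann. Probab.* 3, 1975.
23. D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* 123, 1996.
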